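# How much better than greedy? A triple-logarithmic bound for covering problems given by an oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm approximates weighted set cover with sets of size at most $k$ within the harmonic number $H_k$. Wolsey extended this guarantee to integer-valued submodular cover. Known hardness results leave room for an algorithm that saves an additive term of order $\ln\ln k$. We rule out such a saving for algorithms that access the instance through an oracle and run in time polynomial in the number of sets and in $\log k$. Unless NP has randomized quasi-polynomial time algorithms, no algorithm of this kind has ratio $\ln k-32\ln\ln\ln k$, even for unit costs. This holds for submodular cover with an exact value oracle, and for set cover with an oracle that lists uncovered elements. In our instances $k$ is superpolynomial in the number of sets, so the result does not apply to constant $k$ or to explicitly listed instances.

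## 1 Introduction

An instance of WEIGHTED $k$-SET COVER consists of a set of elements and a family $\mathcal F$ of $n$ subsets, each with a positive cost and at most $k$ elements. We seek a cheapest subfamily that covers every element. In WEIGHTED $k$-SUBMODULAR COVER, the number of covered elements is replaced by a monotone submodular function $f:2^{\mathcal F}\to\mathbb Z$ with $f(\emptyset)=0$ and $f(\{S\})\le k$ for all $S\in\mathcal F$. A *cover* is then a subfamily $R$ with $f(R)=f(\mathcal F)$.

The greedy algorithm has ratio $H_k\le\ln k+1$ for both problems, by theorems of Chvátal [5] and Wolsey [21]. For set cover with unit costs, Duh and Fürer [7] obtained $H_k-\frac12$, and Fürer and Yu [9] raised the saving to about $0.64$ for large $k$. Hassin and Levin [11] were the first to improve on $H_k$ for general costs and constant $k$. They saved $\frac{k-1}{8k^9}$ by letting the algorithm withdraw earlier choices. Gupta, Lee and Li [10] increased this saving to $\Omega(\log^2k/k)$.

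How large can the saving be? The leading term $\ln k$ cannot be improved [6, 8]. Trevisan [20] showed that it is NP-hard to achieve $\ln k-C\ln\ln k$ for some constant $C$. Gupta, Lee and Li ask where between these bounds the truth lies. To our knowledge, the term $\ln\ln k$ has not been reduced for general polynomial time algorithms, even for submodular cover.

In this paper we reduce it to $\ln\ln\ln k$ in two oracle models. In both, the algorithm receives $n$, $k$ and the costs, and *polynomial time* means polynomial in $n$ and $\log k$.

- **The value model**, for submodular cover. On query $R\subseteq\mathcal F$, the oracle returns $f(R)$. This is the setting of Wolsey's theorem, and the greedy algorithm runs in polynomial time in it.
- **The listing model**, for set cover. The elements have a fixed hidden order. On query $(R,j)$, with $j$ in unary, the oracle returns the first $j$ elements not covered by $R$, or all of them if there are fewer. Each element comes with the list of the sets containing it. The case $j=1$ is the implicit hitting set model [4, 14].

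A randomized algorithm has ratio $\rho$ if, with probability at least $2/3$, it returns a cover of cost at most $\rho\cdot OPT$. We prove the following (Theorem 12).

> Suppose that NP is not contained in randomized time $2^{\mathrm{polylog}}$. Then, in either model, no randomized polynomial time algorithm has ratio $\ln k-32\ln\ln\ln k$ for all large $k$, even for unit costs.

Under this assumption, Wolsey's algorithm is therefore optimal in the value model up to an additive $O(\ln\ln\ln k)$. The restriction on the running time is essential to our proof: an algorithm that may spend time polynomial in $k$ can read all the elements of our instances. We do not prove a matching upper bound.

The usual reductions show that a negative instance has no small cover. We show only that the algorithm cannot find one, and this lets us pass $\ln\ln k$.

Several ingredients are known. We use the partition systems of Lund and Yannakakis [13] and Feige [8] (see also [15]), a subspace-versus-point game in the style of [17, 19], and random sampling to bound degrees, as in [20]. Random problems whose solutions exist but appear hard to find are studied in [1], and a query lower bound for optimizing a random function appears in [2]. The new step is a count of the solutions that lie near the algorithm's queries, even when different parts of a solution lie near different queries.

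**Paper overview:** Section 2 explains where the term $\ln\ln k$ comes from and states two theorems that we use. Section 3 constructs the instances and simulates their oracles. Section 4 analyzes the queries and proves the main theorem. Section 5 discusses what remains open.

## 2 The known argument and its limit

The next two paragraphs are motivation and are not used in the proofs.

Feige's reduction produces a distribution on elements. In the positive case, $M$ sets cover all of them. In the negative case, any $xM$ sets miss a fraction of about $e^{-x}$. Sample $e^tM$ elements, so that each set has about $k=e^t$ of them. A fixed family of $(t-g)M$ sets is then a cover with probability about $\exp(-e^gM)$. There are at least $\exp(\Omega(tM))$ such families. A union bound therefore needs $e^g=\Omega(t)$, that is, $g\ge\ln\ln k-O(1)$.

An algorithm with an oracle sees few elements. We show that it knows little about the elements missed by $R$ until its queries have nearly determined $R$. At any moment only $\exp(M\,\mathrm{polylog}\,t)$ families are nearly determined, so $g=O(\ln\ln t)$ suffices.

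We use the PCP theorem with parallel repetition, and the plane-versus-point test.

**Theorem 1** ([3, 18]) *Given a 3CNF formula of size $t$ and $0<\epsilon<\frac12$, one can construct in time $t^{O(\log(1/\epsilon))}$ a system of constraints, each on two distinct variables over an alphabet of size $\epsilon^{-O(1)}$. If the formula is satisfiable, so is the system. Otherwise, every assignment satisfies at most an $\epsilon$ fraction of the constraints.*

**Theorem 2** ([19]; see also [16]) *There is a constant $c\ge1$ with the following property. Let $m\ge3$, $d\ge1$ and $0<\delta<\frac12$, and let $\mathbb K$ be a finite field with $|\mathbb K|\ge(md/\delta)^c$. For every $\chi:\mathbb K^m\to\mathbb K$ there are at most $\delta^{-c}$ polynomials $P_i$, of total degree at most $md$, such that the following holds. For every assignment of a polynomial $A_\pi$ of degree at most $d$ to each affine plane $\pi$,*
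$$\Pr_{\pi,\ w\in\pi}\big[A_\pi(w)=\chi(w)\text{ and }\chi(w)\ne P_i(w)\text{ for all }i\big]\le\delta .$$

This is the list-decoding form of the test. The list can be taken to consist of all polynomials having sufficient agreement with $\chi$, so it does not depend on the $A_\pi$.

## 3 The hard instances

Fix an algorithm $\mathcal A$, in either model, with running time at most $(n+\log k)^b$. Let $\varphi$ be a 3CNF formula of size $t$. Throughout, $t$ is sufficiently large in terms of $b$, and $o(1)$ refers to $t\to\infty$.

### 3.1 A game with an expanding graph

Apply Theorem 1 with $\epsilon=t^{-8c-8}$. We may assume that each constraint has a satisfying pair of values, since otherwise $\varphi$ is unsatisfiable. Identify the variables with points of $\{0,1\}^m$, where $3\le m=O(\log^2t)$.

Let $\mathbb K$ be a field whose order $\kappa=t^{O(1)}$ is a power of two. We choose $\kappa$ larger than the alphabet size, than $(m^2t^8)^c$, and than $t^{8c+9}$. Identify the alphabet with a subset of $\mathbb K$.

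We define a bipartite multigraph between a set $V$ of *vertices* and the set $W=\mathbb K^m$ of *centers*.

- A vertex $v$ consists of a constraint, on variables $y$ and $z$, together with $u_1,u_2,u_3\in\mathbb K^m$. For $s=(s_0,s_1,s_2,s_3)\in\mathbb K^4$, put
$$\gamma_v(s)=y+s_0(z-y)+s_1u_1+s_2u_2+s_3u_3 .$$
- For each $s$ with $s_1\ne0$ there is an edge $(v,s)$ joining $v$ to $\gamma_v(s)$. Every vertex thus has degree $\Delta=\kappa^3(\kappa-1)$.
- A *label* of $v$ is a polynomial $a$ on $\mathbb K^4$, of total degree at most $m$, such that the pair $(a(0,0,0,0),a(1,0,0,0))$ satisfies the constraint of $v$.

Let $M=|V|$. A *labeling* consists of a map $\chi:W\to\mathbb K$ and at most one label for each vertex. It *satisfies* the edge $(v,s)$ if $v$ has a label $a$ and $a(s)=\chi(\gamma_v(s))$.

**Lemma 3** *The game has the following properties.*

(a) *All centers have the same degree $q$. In particular, $q|W|=\Delta M$.*

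(b) *Take a real function on one side of the graph, and average it over the edges at each node of the other side. The resulting function has the same mean, and its variance is at most $\kappa^{-2}$ times the original variance.*

(c) *Two distinct labels of a vertex agree on at most $2m\Delta/\kappa$ of its edges.*

(d) *If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $t^{-7}$ fraction of the edges.*

**Proof:** For a fixed constraint and a fixed $s$ with $s_1\neq0$, the point $\gamma_v(s)$ is uniform in $W$. This proves (a).

If $(s_1,s_2,s_3)$ and $(s_1',s_2',s_3')$ are not proportional, then $\gamma_v(s)$ and $\gamma_v(s')$ are independent for a random $v$. For random $s$ and $s'$, these vectors are proportional with probability $\kappa^{-2}$. Expanding the square shows that averaging from $W$ to $V$ has operator norm at most $1/\kappa$ on functions of mean zero. Averaging in the other direction is the adjoint operator. This proves (b).

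Part (c) follows from the Schwartz–Zippel bound of $m\kappa^3$ agreements.

If $\varphi$ is satisfiable, let $P$ be a multilinear extension of a satisfying assignment of the constraints. Take $\chi=P$, and label each $v$ by $P\circ\gamma_v$. All edges are satisfied.

Now let $\varphi$ be unsatisfiable, and fix a labeling. Apply Theorem 2 to $\chi$ with $d=m$ and $\delta=t^{-8}$. Choose a random edge $(v,s)$, and let $w=\gamma_v(s)$. The vectors $u_2,u_3$ are linearly dependent with probability at most $2/\kappa$. Otherwise, $\gamma_v(s_0,s_1,\cdot,\cdot)$ is a uniformly random plane, $w$ is a uniformly random point on it, and the label of $v$ restricts to a polynomial of degree at most $m$ on it. Hence, apart from probability $2/\kappa+t^{-8}$, a satisfied edge has $a(s)=P_i(\gamma_v(s))$ for some $i$.

Fix $i$. If $a=P_i\circ\gamma_v$ as polynomials, then $P_i$ satisfies the constraint of $v$. This happens with probability at most $\epsilon$. If the two polynomials differ, they agree at $s$ with probability at most $m^2/(\kappa-1)$. The fraction of satisfied edges is therefore at most
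$$\frac2\kappa+t^{-8}+t^{8c}\Big(\epsilon+\frac{m^2}{\kappa-1}\Big)\le t^{-7}.\qquad\blacksquare$$

### 3.2 The set system

The family $\mathcal F$ has one set $(v,a)$, of unit cost, for each vertex $v$ and each label $a$ of $v$. A vertex has at most $\kappa^{(m+1)^4}$ labels, so $n=|\mathcal F|$ satisfies $t\le n\le\exp(O(\log^9t))$. Put
$$k=4\lceil e^t\rceil,\qquad N=\lceil e^t\rceil M,\qquad L=\ln^{10}t,\qquad g=31\ln\ln t,$$
$$Q=\lceil(n+\log k)^b\rceil+1,\qquad J=4n^2Q .$$
For large $t$,
$$n,\ Q,\ J,\ |W|,\ \Delta,\ \kappa\ \le\ e^{L/10}.\tag{1}$$

Let $\Lambda$ be the power of two with $t^3\le\Lambda<2t^3$. Let $\mathcal H$ be a pairwise independent family of $\kappa^2$ maps from $\mathbb K$ to a set of size $\Lambda$. For example, keep the first $\log_2\Lambda$ bits of each affine map of $\mathbb K$.

A random *pattern* $(w,h,\psi)$ is generated as follows.

1. Choose a uniformly random center $w$.
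2. With probability $\frac12$, let $h$ be the identity on $\mathbb K$ and call the pattern *plain*. Otherwise, choose $h$ uniformly from $\mathcal H$.
3. Choose a uniformly random map $\psi$ from the codomain of $h$ to the $q$ edges at $w$.

The set $(v,a)$ *contains* this pattern if $\psi(h(a(s)))=(v,s)$ for some edge $(v,s)$ at $w$. A family $R\subseteq\mathcal F$ *misses* the pattern if none of its sets contains it. Let $\mu(R)$ be the probability of this event, and put $\nu(R)=N\mu(R)$.

Write $R_v=\{a:(v,a)\in R\}$. For an edge $\varepsilon=(v,s)$, write $R(\varepsilon)=\{a(s):a\in R_v\}$. Let $p_{w,h}(\beta)$ be the fraction of edges $\varepsilon$ at $w$ with $\beta\in h(R(\varepsilon))$. Since the values of $\psi$ are independent,
$$\Pr[R\text{ misses the pattern}\mid w,h]=\prod_\beta\big(1-p_{w,h}(\beta)\big).\tag{2}$$
When $h$ is the identity, we denote this probability by $\mu_w(R)$ and abbreviate $p_{w,h}$ to $p_w$.

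**Lemma 4** *Each set contains a random pattern with probability at most $1/M$. If $\varphi$ is satisfiable, there is a family $O$ of $M$ sets that misses no pattern.*

**Proof:** Each of the $\Delta$ edges of $v$ contributes probability $1/(q|W|)$, which gives the first claim.

For the second, let $O$ consist of the labels in a labeling that satisfies all edges. Given a pattern $(w,h,\psi)$, let $(v,s)=\psi(h(\chi(w)))$. The label $a$ of $v$ has $a(s)=\chi(w)$, so $(v,a)$ contains the pattern. ■

The elements of the instance form a Poisson process. Their number is Poisson with mean $N$, and each independently receives a random pattern and a uniformly random *rank* in $[0,1]$. An element belongs to the sets that contain its pattern. The elements are ordered by rank.

Let $U(R)$ be the number of elements not covered by $R$. Define the region
$$\Omega(R)=\{\text{patterns missed by }R\}\times[0,\tau(R)],$$
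where $\tau(R)=1$ if $\nu(R)\le J$, and $\tau(R)=J/\nu(R)$ otherwise. The *mass* of a region is the expected number of elements in it. Thus $\Omega(R)$ has mass $\min\{\nu(R),J\}$.

**Lemma 5** *With probability $1-o(1)$, the following hold for all $R\subseteq\mathcal F$ and $S\in\mathcal F\setminus R$.*

(a) $U(R)\le2\nu(R)+2n$.

(b) $U(R)-U(R\cup\{S\})\le2\big(\nu(R)-\nu(R\cup\{S\})\big)+2n$.

(c) *If $\nu(R)>J$, then $\Omega(R)$ contains at least $Q$ elements.*

**Proof:** A Poisson variable $Z$ with mean $\lambda$ satisfies
$$\Pr[Z\ge2\lambda+2n]\le e^{(e-1)\lambda-2\lambda-2n}\le e^{-2n}.$$
A Poisson variable with mean $J$ is at most $J/2$ with probability at most $e^{-J/8}$. The total failure probability is at most $(n+1)2^ne^{-2n}+2^ne^{-J/8}=o(1)$. ■

We call a sample with these properties *typical*. In a typical sample every set has at most $2\lceil e^t\rceil+2n\le k$ elements. This set system is our instance in the listing model.

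### 3.3 The submodular function

Exact values of $U$ are difficult to simulate when they are large. In the value model we replace them by values that do not depend on the sample. For $r=n-|R|$, define
$$G(R)=\lfloor3\nu(R)\rfloor+r^2+2nr-3n^2,\qquad D(R)=\max\{G(R),U(R)\},$$
and let $f(R)=D(\emptyset)-D(R)$.

**Lemma 6** *For a typical sample, $f$ is an instance of $k$-submodular cover, and $D(R)=G(R)$ whenever $\nu(R)>J$. If $\varphi$ is satisfiable, then $f$ has a cover of size $M$, and every cover $R$ of $f$ has $U(R)=0$.*

**Proof:** The functions $U$ and $\nu$ are nonincreasing and supermodular, because the indicator of missing a fixed pattern has these properties. Taking the integer part lowers a second difference by less than $2$, while the second difference of $r^2$ is $2$. Hence $G$ is supermodular.

For $S\notin R$, Lemma 5(b) gives
$$G(R)-G(R\cup\{S\})\ge3\big(\nu(R)-\nu(R\cup\{S\})\big)+2n\ge U(R)-U(R\cup\{S\}).$$
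So $G$ and $G-U$ are nonincreasing.

We now check that $D$ is supermodular, following a standard observation [12]. If the maxima at $A$ and at $B$ are attained by the same function, the required inequality is immediate. Otherwise, by symmetry, it follows from
$$G(A)+U(B)=U(A)+U(B)+(G-U)(A)\le U(A\cup B)+G(A\cap B).$$
Thus $f$ is monotone, submodular and integer-valued. Moreover,
$$f(\{S\})\le G(\emptyset)-G(\{S\})\le3\lceil e^t\rceil+4n\le k .$$

If $\nu(R)>J\ge4n^2$, then $G(R)\ge3\nu(R)-1-3n^2\ge2\nu(R)+2n\ge U(R)$.

Finally, the family $O$ of Lemma 4 has $U(O)=\nu(O)=0$ and $G(O)\le0$. Therefore $D(O)=D(\mathcal F)=0$. The covers of $f$ are exactly the families with $D(R)=0$, and these have $U(R)=0$. ■

### 3.4 Simulating the oracles

A *probe* of $R$ reveals all the elements in $\Omega(R)$, with their patterns and ranks.

**Lemma 7** *For a typical sample, each query of $\mathcal A$, in either model, can be answered from one probe. A sequence of $Q$ adaptive probes of a random sample can be simulated in time $2^{O(\log^9t)}$, with statistical error $o(1)$.*

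**Proof:** If $\nu(R)\le J$, the probe reveals every uncovered element. It then answers a listing query and determines $D(R)$. If $\nu(R)>J$, the probe reveals at least the first $Q$ uncovered elements, and $D(R)=G(R)$. Since $\nu(\emptyset)=N>J$, the value $D(\emptyset)$ is also known.

By (2), we can compute $\nu(R)$ exactly by enumerating $w$ and $h$. We can also sample a pattern conditioned on being missed by $R$. First choose $(w,h)$ with its conditional probability, and then choose each $\psi(\beta)$ uniformly among the edges $\varepsilon$ at $w$ with $\beta\notin h(R(\varepsilon))$.

To simulate a probe, generate a fresh Poisson process on $\Omega(R)$. Discard its points that lie in previously probed regions, store the others, and report all stored points in $\Omega(R)$. This has the correct distribution, because a Poisson process is independent on disjoint regions.

The expected total number of generated points is at most $QJ$. Performing the random choices with finite precision, and stopping if more than $tQJ$ points are generated, introduces error $o(1)$. ■

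## 4 The analysis of the probes

In Lemmas 8–11 we assume that $\varphi$ is unsatisfiable. Call $R$ a *candidate* if
$$|R|\le(t-g)M\qquad\text{and}\qquad\nu(R)\le J .$$
We show that $Q$ probes are unlikely to find a candidate that is a cover. This part of the argument puts no limit on computation.

The first lemma says that a candidate misses many patterns at most centers. It also says that few of its sets belong to heavily used vertices. The hashed patterns are needed only for this second statement.

**Lemma 8** *Let $R$ be a candidate.*

(a) *At least $0.9|W|$ centers satisfy $\mu_w(R)\ge e^{g-t-2}$. We call these centers good for $R$.*

(b) $\displaystyle\sum_{v:\,|R_v|>2\Lambda}|R_v|\le2LM$.

**Proof:** Let $\chi(w)$ be a value $\sigma$ that maximizes $p_w(\sigma)$. Give each vertex with $1\le|R_v|\le t^4$ a uniformly random label from $R_v$.

The fraction of edges $\varepsilon$ whose center $w$ has $\chi(w)\in R(\varepsilon)$ is $\mathbb E_w\max_\sigma p_w(\sigma)$. At most a $t^{-3}$ fraction of all edges belong to vertices with $|R_v|>t^4$. Each remaining edge with $\chi(w)\in R(\varepsilon)$ is satisfied with probability at least $t^{-4}$. By Lemma 3(d),
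$$\mathbb E_w\max_\sigma p_w(\sigma)\le2t^{-3}.\tag{3}$$

Put $\ell=\frac1M\sum_v\min\{|R_v|,\Lambda\}$. The functions $\min\{|R_v|,\kappa\}$ and $\min\{|R_v|,\Lambda\}$ on $V$ have second moments at most $\kappa t$. By Lemma 3(b), their averages at a random center have variances at most $t/\kappa$. These two functions bound $|R(\varepsilon)|$ and, for $h\in\mathcal H$, $|h(R(\varepsilon))|$, respectively. By (3) and the inequalities of Markov and Chebyshev, at least $0.9|W|$ centers satisfy
$$\max_\sigma p_w(\sigma)\le t^{-2},\qquad\sum_\sigma p_w(\sigma)\le t-g+1,\qquad\sum_\beta p_{w,h}(\beta)\le\ell+1\quad\text{for all }h\in\mathcal H .$$

Fix such a center. It has $\sum_\sigma p_w(\sigma)^2\le1/t$. Part (a) now follows from (2) and the inequality $1-p\ge e^{-p-p^2}$, valid for $0\le p\le\frac12$.

For (b), note that $p_{w,h}(\beta)\le\sum_{\sigma:h(\sigma)=\beta}p_w(\sigma)$. By pairwise independence,
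$$\mathbb E_{h\in\mathcal H}\sum_\beta p_{w,h}(\beta)^2\le\frac1t+\frac{t^2}{\Lambda}\le\frac2t .$$
For at least half of the maps $h$ the sum is at most $\frac14$, and then (2) is at least $e^{-\ell-2}$. Consequently,
$$J\ge\nu(R)\ge e^t\cdot0.9\cdot\tfrac12\cdot\tfrac12\cdot e^{-\ell-2}\ge e^{t-\ell-4}.$$
By (1), $t-\ell\le L$. Hence $\sum_v\max\{|R_v|-\Lambda,0\}=|R|-\ell M\le LM$. A vertex with $|R_v|>2\Lambda$ contributes at least $|R_v|/2$ to this sum. ■

The *trace* of $R$ at a center $w$ is
$$T_w(R)=\{(\varepsilon,\sigma):\varepsilon\text{ is an edge at }w,\ \sigma\in R(\varepsilon)\}.$$
We say that $R$ and $R'$ are *close at $w$* if $|T_w(R)\,\triangle\,T_w(R')|\le Lq$.

Let $\Omega_w(R)$ be the region consisting of the plain patterns with center $w$ that $R$ misses, with arbitrary ranks. If $w$ is good for $R$, this region has mass
$$\frac{N}{2|W|}\,\mu_w(R)\ge\frac{e^{g-2}M}{2|W|}.\tag{4}$$
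The next lemma shows that only a close probe can explore a noticeable part of it.

**Lemma 9** *Let $w$ be good for a candidate $R$, and let $R'\subseteq\mathcal F$ be arbitrary. If $\Omega(R')$ contains at least a $1/(2Q)$ fraction of the mass of $\Omega_w(R)$, then $R$ and $R'$ are close at $w$.*

**Proof:** For families $A$ and $B$ with $\mu_w(A)>0$, we have
$$\frac{\mu_w(A\cup B)}{\mu_w(A)}\le\exp\Big(-\frac{|T_w(B)\setminus T_w(A)|}{q}\Big).\tag{5}$$
Indeed, suppose that $x$ pairs of $T_w(A)$ and $x'$ pairs of $T_w(B)\setminus T_w(A)$ have value $\sigma$. Then the factor of $\sigma$ in this ratio is $1-x'/(q-x)\le e^{-x'/q}$.

The mass of $\Omega(R')\cap\Omega_w(R)$ is
$$I=\tau(R')\,\frac N{2|W|}\,\mu_w(R\cup R').$$
Since $\tau(R')\le1$, the hypothesis gives $\mu_w(R\cup R')/\mu_w(R)\ge1/(2Q)$.

By (4), the hypothesis also gives $I\ge1/(4Q|W|)$. On the other hand, $\tau(R')\frac N{2|W|}\mu_w(R')\le J$, since this is the mass of a part of $\Omega(R')$. Thus $\mu_w(R\cup R')/\mu_w(R')\ge1/(4QJ|W|)$.

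Applying (5) in both directions, and then (1), we obtain
$$|T_w(R)\,\triangle\,T_w(R')|\le q\ln(2Q)+q\ln(4QJ|W|)\le Lq.\qquad\blacksquare$$

Let $R_1,\dots,R_i$ be families, where $i\le Q$. Let $\mathcal C_i$ be the set of candidates $R$ with the following property: for at least half of the centers $w$, there is an index $j\le i$ such that $R$ and $R_j$ are close at $w$. The index may depend on the center. Put $\mathcal C_0=\emptyset$.

The following bound is the main step. Its exponent contains no factor $t$.

**Lemma 10** *For every choice of $R_1,\dots,R_i$, we have $|\mathcal C_i|\le\exp(9L^3M)$.*

**Proof:** We encode each $R\in\mathcal C_i$ by a short string, from which $R$ can be recovered given $R_1,\dots,R_i$.

Choose a set $B$ of at least half of the centers, and for each $w\in B$ an index $j(w)$ such that $R$ and $R_{j(w)}$ are close at $w$. For an edge $\varepsilon$ at a center $w\in B$, let
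$$d_\varepsilon=|R(\varepsilon)\,\triangle\,R_{j(w)}(\varepsilon)| .$$
For a vertex $v$, let $d_v$ be the sum of $d_\varepsilon$ over its edges into $B$, divided by $\Delta$. Then
$$\sum_vd_v\le\frac{Lq|W|}{\Delta}=LM.\tag{6}$$

Call $v$ *exceptional* if $|R_v|>2\Lambda$, or if fewer than $\Delta/4$ of its edges lead into $B$.

*Exceptional vertices.* By Lemma 3(b) and Chebyshev's inequality, at most $4M/\kappa^2$ vertices have fewer than $\Delta/4$ edges into $B$. Together with Lemma 8(b), this shows that the exceptional vertices account for at most
$$2LM+2\Lambda\cdot4M/\kappa^2\le(2L+1)M$$
sets of $R$. We list these sets explicitly.

*Other vertices.* Let $v$ be a vertex that is not exceptional. Call an edge $\varepsilon$ of $v$ *useful* if it leads into $B$ and $d_\varepsilon\le8d_v$. At least $\Delta/8$ edges of $v$ are useful.

Say that an edge $\varepsilon=(v,s)$ *excludes* a label $a$ if $a(s)\notin R(\varepsilon)$. A label in $R_v$ is never excluded. By Lemma 3(c), a label outside $R_v$ is excluded by all but at most
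$$2\Lambda\cdot2m\Delta/\kappa\le\Delta/16$$
edges. It is therefore excluded by at least half of the useful edges. By averaging, we can repeatedly choose a useful edge that excludes at least half of the remaining labels outside $R_v$. After at most $\log_2n+1\le L$ choices, all of them are excluded.

For each chosen edge $\varepsilon=(v,s)$, with center $w$, we write down $s$, the index $j(w)$, and the at most $8d_v$ members of $R(\varepsilon)\triangle R_{j(w)}(\varepsilon)$. This determines $R(\varepsilon)$. The set $R_v$ is then recovered as the set of labels of $v$ that no chosen edge excludes.

*Counting.* Use distinct symbols for sets, points $s$, indices, field elements, a blank, and two markers that begin the record of an exceptional or an ordinary vertex. By (1), there are at most $e^L$ symbols. By (6), the string has length at most
$$M+(2L+1)M+\sum_vL(2+8d_v)\le9L^2M .$$
Padding with blanks gives the stated bound. ■

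**Lemma 11** *For every adaptive strategy that makes at most $Q$ probes, the probability that it probes a candidate $R$ with $U(R)=0$ is $o(1)$.*

**Proof:** Fix the random choices of the strategy, and let $R_1,R_2,\dots$ be the probed families. A family is close to itself at every center. Hence every probed candidate belongs to $\mathcal C_i\setminus\mathcal C_{i-1}$ for some $i\le Q$.

Fix $i$, and condition on the answers to the first $i-1$ probes. These determine $R_1,\dots,R_i$, and therefore also $\mathcal C_{i-1}$ and $\mathcal C_i$. Outside the explored region $\bigcup_{j<i}\Omega(R_j)$, the elements still form a Poisson process with the original intensity.

Let $R\in\mathcal C_i\setminus\mathcal C_{i-1}$. At more than half of the centers, $R$ is close to none of $R_1,\dots,R_{i-1}$. By Lemma 8(a), at least $0.4|W|$ of these centers are good for $R$. For each such center $w$, Lemma 9 shows that at least half of the mass of $\Omega_w(R)$ is unexplored. The regions of different centers are disjoint. By (4), their unexplored parts have total mass at least
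$$0.4|W|\cdot\frac12\cdot\frac{e^{g-2}M}{2|W|}\ge\frac{e^gM}{80}\ge10L^3M,$$
where the last inequality holds because $e^g=L^3\ln t$.

Thus $U(R)=0$ has conditional probability at most $\exp(-10L^3M)$. By Lemma 10 and a union bound over $R$ and $i$, the probability in the statement is at most $Q\exp(-L^3M)=o(1)$. ■

**Theorem 12** *Suppose that a randomized algorithm, running in time polynomial in $n$ and $\log k$, has ratio*
$$\ln k-32\ln\ln\ln k$$
*for all sufficiently large $k$, either for unit-cost $k$-submodular cover in the value model or for unit-cost $k$-set cover in the listing model. Then 3SAT on formulas of size $t$ has a bounded-error randomized algorithm with running time $2^{O(\log^9t)}$.*

**Proof:** Let $\mathcal A$ be the algorithm. Given $\varphi$, construct the game of Section 3.1 and run $\mathcal A$, answering its queries as in Lemma 7. Reject if $\mathcal A$ exceeds its time bound or if a query cannot be answered. Otherwise, probe its output $R$, and accept exactly when $R$ is a candidate and the probe reveals no element. For a candidate, the latter condition means $U(R)=0$. The procedure makes at most $Q$ probes and takes time $2^{O(\log^9t)}$.

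If $\varphi$ is unsatisfiable, then by Lemma 11 we accept with probability $o(1)$.

Suppose that $\varphi$ is satisfiable. With probability $1-o(1)$ the sample is typical. By Lemmas 4–7, $\mathcal A$ then receives correct answers for a valid instance whose optimum is at most $M$. Since $t\le\ln k\le t+2$, with probability at least $2/3$ it returns a cover $R$ with
$$|R|\le(t+2-32\ln\ln t)M\le(t-g)M .$$
In both models $U(R)=0$, and so $\nu(R)\le J$ by Lemma 5(c). Hence we accept with probability at least $2/3-o(1)$. A constant number of repetitions gives bounded error. ■

**Remark 13** The theorem also applies to an algorithm that always returns a cover and has this ratio in expectation. By Markov's inequality, the best of $O(\ln k)$ runs exceeds the ratio by at most $1$ with probability at least $2/3$. The last displayed inequality has room for this loss.

## 5 Discussion

We showed that, unless NP has randomized quasi-polynomial time algorithms, polynomial time oracle algorithms improve on the greedy ratio by at most $O(\ln\ln\ln k)$. In the value model the best ratio therefore lies between $\ln k-32\ln\ln\ln k$ and $H_k$. The constant $32$ comes mainly from the number of labels and was not optimized. We do not know whether an unbounded saving is possible for general submodular cover.

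The proof also applies to algorithms with running time $\exp((\ln(n\ln k))^a)$, for any fixed $a\ge1$. One takes $L=\ln^{10a}t$ and $g=(30a+1)\ln\ln t$, and the constant becomes $30a+2$.

The question for explicitly listed instances, including the case of constant $k$ considered in [11], is not settled here. Lemma 11 needs a part of the random sample to remain unseen until the solution has almost been determined. It would be interesting to replace this use of an oracle by a standard computational assumption.

In the other direction, the complexity assumption is used only to hide the cover of size $M$. We leave open whether the value model admits an unconditional query lower bound with the same additive term.

## References

[1] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *Proc. FOCS 2008*.

[2] L. Addario-Berry and P. Maillard, "The algorithmic hardness threshold for continuous random energy models," *Mathematical Statistics and Learning*, **2**, 77-101, 2019.

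[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, **45**, 501-555, 1998.

[4] K. Chandrasekaran, R. Karp, E. Moreno-Centeno and S. Vempala, "Algorithms for implicit hitting set problems," *Proc. SODA 2011*.

[5] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, **4**, 233-235, 1979.

[6] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC 2014*.

[7] R. Duh and M. Fürer, "Approximation of k-set cover by semi-local optimization," *Proc. STOC 1997*, 256-264.

[8] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, **45**, 634-652, 1998.

[9] M. Fürer and H. Yu, "Packing-based approximation algorithm for the k-set cover problem," *Proc. ISAAC 2011*, 484-493.

[10] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering," *Proc. SOSA 2023*; arXiv:2211.04444.

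[11] R. Hassin and A. Levin, "A better-than-greedy approximation algorithm for the minimum set cover problem," *SIAM Journal on Computing*, **35**, 189-200, 2005.

[12] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 235-257, 1983.

[13] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *Journal of the ACM*, **41**, 960-981, 1994.

[14] E. Moreno-Centeno and R. M. Karp, "The implicit hitting set approach to solve combinatorial optimization problems with an application to multigenome alignment," *Operations Research*, **61**, 453-468, 2013.

[15] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory of Computing*, **11**, 221-235, 2015.

[16] D. Moshkovitz and R. Raz, "Sub-constant error low degree test of almost-linear size," *SIAM Journal on Computing*, **38**, 140-180, 2008.

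[17] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *Journal of the ACM*, **57**, Article 29, 2010.

[18] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, **27**, 763-803, 1998.

[19] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *Proc. STOC 1997*, 475-484.

[20] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC 2001*, 453-461.

[21] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, **2**, 385-393, 1982.
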